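# Uniformly Optimal Top-$k$ Identification from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identifying the best $k$ of $n$ items, with error probability at most $\delta$, from adaptively chosen comparisons under a latent-utility model. Goldberger and Rudi (2026) showed that on a fixed instance the optimal expected number of comparisons is $(1+o(1))T^*\log(1/\delta)$ as $\delta\to0$. We prove a bound that holds at every confidence level, uniformly in $n$, $k$ and the utility gaps. For all the exponential families that they treat, our algorithm makes at most $(1+\varepsilon)T^*\log(1/\delta)+C_\varepsilon V$ comparisons in expectation. The explicit quantity $V$ does not depend on $\delta$, and apart from an iterated-logarithm term it is itself a lower bound on every instance. This locates the confidence level at which the asymptotic constant becomes attainable. The main tool is an efficient and exactly unbiased estimator of a utility difference, which yields a stopping test with the dimension-free threshold $\log(4/\delta)$.

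## 1 Introduction

Suppose that a leaderboard lists several thousand models. Its operator wants to name the best five from head-to-head votes and will accept a one percent chance of a mistake. How many votes are needed?

Existing theory gives two kinds of answer. Elimination algorithms have guarantees for all $n$ and $\delta$, but they lose constant and logarithmic factors. The oracle-tracking algorithm of Goldberger and Rudi (2026) attains the exact constant $T^*$, but only as $\delta\to0$ with the instance fixed. Their bound on its stopping threshold exceeds $\log(1/\delta)$ by a term of order $n\log t$ at time $t$. The analysis therefore says little until $\log(1/\delta)$ is much larger than $n$. They ask whether a tighter threshold is compatible with asymptotic optimality.

**Contributions.** We answer this question with a new algorithm, and strengthen their limit theorem to
$$\mathbb E_\theta[\tau]\le(1+\varepsilon)\,T^*\log(1/\delta)+C_\varepsilon\big[W+H\log\log(e+H/n)\big].$$
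Here $H\asymp T^*$ is the sum of the inverse squared gaps, $W$ is another explicit function of the gaps, and $C_\varepsilon$ does not depend on $n$, $k$, $\delta$ or the gaps. We also prove that every $\delta$-correct strategy needs $\Omega(W)$ comparisons on average over relabelings. The iterated logarithm disappears if the algorithm is given a rough value of $H$, and a wrong value never affects correctness.

The exact constant thus becomes attainable once $\log(1/\delta)\gg W/H$, and it is unattainable when $\log(1/\delta)\ll W/H$. For a single leader above $n-1$ equal items, $W/H$ is bounded however large $n$ is.

**Organization.** Section 2 discusses earlier work, and Section 3 gives the model and the lower bounds. Section 4 turns the oracle problem into a finite-sample test. Sections 5 and 6 contain the algorithm and its guarantees, and Section 7 evaluates them on examples. Most proofs are in the appendices.

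## 2 Related Work

### 2.1 Top-$k$ Identification from Pairwise Comparisons

The closest work is Goldberger and Rudi (2026), whose model and reduction to boundary pairs we adopt. Writing $L=\log(1/\delta)$, their best remainder is $O(L^{2/3}\sqrt{\log L})$. Both its constant and its range of validity depend on the instance. Under stochastic transitivity conditions, Ren et al. (2020) obtain $O(\sum_i\Delta_i^{-2}(\log(n/\delta)+\log\log\Delta_i^{-1}))$, where $\Delta_i$ is the gap of item $i$. That bound does not have the optimal leading constant.

### 2.2 Pure Exploration at Moderate Confidence

Exact constants go back to Garivier and Kaufmann (2016). Degenne et al. (2020) obtain them for linear bandits, and they single out the dimension-dependent stopping rule as the part most in need of improvement.

A separate literature determines bandit complexities up to constant factors. Chen et al. (2017a) and Simchowitz et al. (2017) found the cost of crowding near the top-$k$ boundary, which appears below as $M_i$. Chen et al. (2017b) studied the gap entropy and allocated error probability in proportion to sampling cost, as we do. Aronow et al. (2026) and Yao et al. (2026) proved that this entropy characterizes Gaussian best-arm identification. Their adaptation term is smaller than ours, but their leading constant is not exact.

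### 2.3 Techniques

Several of our ingredients have precedents. Finding a candidate and then verifying it follows Karnin (2016). We use halving (Kalyanakrishnan and Stone, 2010), error spending (Lan and DeMets, 1983), interleaved copies (Chen and Li, 2015), and affine tests obtained from convex programs (Goldenshluger et al., 2015). Our estimator combines the simulated Poisson clock of Huber (2017) with inverse sampling for log odds (Mendo, 2024) and Fourier deconvolution (Stefanski and Carroll, 1990).

## 3 Model and Lower Bound

### 3.1 Pairwise Comparison Model

The utilities lie in $\Theta=\{\theta\in\mathbb R^n:\sum_i\theta_i=0,\ \|\theta\|_\infty\le R\}$. For a pair $e=(a,b)$ with $a<b$ and a vector $x\in\mathbb R^n$, write $x_e=x_a-x_b$. Comparing $e$ gives an independent outcome with density $\exp\{\eta T(y)-A(\eta)\}$ relative to a fixed measure, where $\eta=\theta_e$. We assume that $0<A''\le\bar\sigma^2$ on $\mathbb R$. The Bradley–Terry model has $A(\eta)=\log(1+e^\eta)$, and the Gaussian model has quadratic $A$.

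Fix $\rho\in(0,R)$. Correctness will hold on all of $\Theta$, and the cost bound will hold when $\|\theta\|_\infty\le R-\rho$. **The constants $c,C>0$ depend only on the family, $R$ and $\rho$**, and they may change between occurrences.

The KL divergence is $d(\eta,\eta-z)=z^2\int_0^1(1-t)A''(\eta-tz)\,dt$. Since $A$ is analytic, for arguments bounded by a constant we have
$$cz^2\le d(\eta,\eta-z)\le Cz^2,\qquad d(\alpha,\alpha-z)\le e^{C|\alpha-\eta|}\,d(\eta,\eta-z).\tag{1}$$

### 3.2 Fixed-Confidence Top-$k$ Identification

An *instance* is a $\theta\in\Theta$ with a unique top-$k$ set $S^*$. A possibly randomized strategy is *$\delta$-correct* if, on every instance, it stops at an almost surely finite time $\tau$ and returns $S^*$ with probability at least $1-\delta$. Throughout, $\delta\le1/10$, $L=\log(1/\delta)$ and $m=\min(k,n-k)$.

A *boundary pair* $(u,v)$ has $u\in S^*$ and $v\notin S^*$, and its gap is $\Delta_{uv}=\theta_u-\theta_v$. A *design* $N$ gives each pair a weight $N_e\ge0$. Its total weight is $|N|$, and its weighted degrees are $\deg_i$. Define
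$$\Psi_{N,\alpha}(\phi)=\sum_eN_e\,d(\alpha_e,\alpha_e-\phi_e),$$
$$\Phi_{uv}(\alpha,y)=\Big\{\phi:\ \sum_i\phi_i=0,\ \|\alpha-\phi\|_\infty\le R,\ \phi_u-\phi_v\ge y\Big\}.$$
The parameters that reverse $(u,v)$ form the set $\theta-\Phi_{uv}(\theta,\Delta_{uv})$. Hence
$$T^*=\min\big\{|N|:\ \Psi_{N,\theta}\ge1\text{ on }\Phi_{uv}(\theta,\Delta_{uv})\text{ for every boundary pair}\big\}\tag{2}$$
is the constant $1/\Gamma^*(\theta)$ of Goldberger and Rudi.

### 3.3 Information-Theoretic Lower Bounds

Every $\delta$-correct strategy satisfies
$$\mathbb E_\theta[\tau]\ge T^*\log\frac1{2.4\delta}\tag{3}$$
(Kaufmann et al., 2016; Garivier and Kaufmann, 2016). At moderate $\delta$ there is a second obstacle.

Let $\Delta_i^{(j)}$ be the distance from $\theta_i$ to the $j$th nearest utility on the other side of the top-$k$ boundary. Put $\Delta_i=\Delta_i^{(1)}$, and call $r_i=\lceil\log_4\Delta_i^{-2}\rceil$ the *scale* of $i$. Define
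$$H=\sum_i\Delta_i^{-2},\qquad p_r=\frac1H\sum_{i:r_i=r}\Delta_i^{-2},\qquad \mathrm{Ent}=\sum_rp_r\log\frac1{p_r},$$
$$M_i=\max_j\frac{\log(ej)}{(\Delta_i^{(j)})^2},\qquad W=\sum_iM_i+H\cdot\mathrm{Ent}.$$
Note that $W\ge H\ge cn$ and $W\ge cn\log(em)$.

**Theorem 3.1.** *For every instance and every $\delta$-correct strategy, the average of $\mathbb E[\tau]$ over all relabelings of the items is at least $cW$.*

## 4 Structure of the Oracle Problem

A test of one boundary pair has $n-2$ nuisance parameters. We cancel them with a linear combination of estimated differences, read off from the dual of the oracle problem. The combination may average a great many lightly sampled pairs, so even a small bias could exceed its standard deviation. We therefore begin with estimators that have no bias.

Fix $\varepsilon>0$ small enough that $\varepsilon_1:=(1+(2+2R)/\rho)\,\varepsilon\le1/6$.

### 4.1 Unbiased Estimates

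**Lemma 4.1 (Readings).** *For every pair $e$ and integer $N\ge1$, at most $CN$ comparisons in expectation suffice to produce $\theta_e+\xi$, where $\xi$ has a symmetric density $g_N$ that does not depend on $\theta$. For $x\ge0$, $y\in\mathbb R$ and $|f|\le cN$,*
$$\mathbb P(\xi\ge x)\le\cosh(x/2)^{-N},\qquad\int\frac{g_N(z)^2}{g_N(z-y)}\,dz\le e^{Ny^2},\qquad\log\mathbb Ee^{f\xi}\le\frac{Cf^2}N.$$

We call this a *reading of size $N$*. A reading of item $i$ uses the pair $(1,i)$ and has the law of $\theta_i-\theta_1+\xi$. For $i=1$ it is simulated.

Readings waste a constant factor. The next estimator wastes almost nothing when it is given a good guess $\alpha$ of $\theta_e$, called its *anchor*.

**Lemma 4.2 (Measurements).** *There is $b_\varepsilon<\infty$ with the following property. For every pair $e$, size $N>0$ and anchor $|\alpha|\le2R$, one can produce $X=\theta_e+\xi$ such that, for all $\theta\in\Theta$ and $|z|\le4R$,*
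$$\log\mathbb Ee^{f\xi}\le fz-Nd(\alpha,\alpha-z),\qquad\text{where }f=N\big(A'(\alpha)-A'(\alpha-z)\big).\tag{4}$$
*The expected number of comparisons is at most $CN+b_\varepsilon$. It is at most $(1+C\varepsilon)N+b_\varepsilon$ if $|\alpha-\theta_e|\le4\varepsilon$. In the Bradley–Terry and Gaussian models one can take $b_\varepsilon=C/\varepsilon$.*

### 4.2 Dual Certificates

Fix a design $N$, an anchor vector with $\|\alpha\|_\infty\le R-\rho$, and $y>0$ such that $\Phi_{uv}(\alpha,y)\ne\emptyset$. Let $\phi$ minimize $\Psi_{N,\alpha}$ over this polytope, with value $\gamma$. Put $f_e=N_e(A'(\alpha_e)-A'(\alpha_e-\phi_e))$. The KKT conditions give $\lambda\ge0$ and $\mu\in\mathbb R^n$ such that, for every $\psi$ with $\sum_i\psi_i=0$,
$$\sum_ef_e\psi_e=\lambda(\psi_u-\psi_v)+\langle\mu,\psi\rangle,\quad\lambda(\phi_u-\phi_v)=\lambda y,\quad\langle\mu,\alpha-\phi\rangle=R\|\mu\|_1.\tag{5}$$

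When $y<\rho$ we arrange that $\mu=0$. Indeed, clipping $\phi$ to $[\phi_v,\phi_v+y]$ and recentering does not increase $\Psi_{N,\alpha}$, and it makes the box constraints inactive.

Given independent measurements $X_e$ with sizes $N_e$ and anchors $\alpha_e$, we say that $(u,v)$ *passes* if
$$\sum_ef_eX_e\ge\lambda y+\langle\mu,\alpha\rangle.\tag{6}$$
Call item $i$ *off* if $|\alpha_i-\theta_i|>2\varepsilon$. Call a vector *clean* if the off items carry at most a fraction $\varepsilon$ of its $\ell_1$ norm.

**Lemma 4.3 (Dimension-free test).** *Let $\theta\in\Theta$.*

(a) *If $\theta_u\le\theta_v$, the pair passes with probability at most $e^{-\gamma}$.*

(b) *If $\theta_u-\theta_v\ge(1+\varepsilon_1)y$ and $\mu$ is clean, it fails with probability at most $e^{-c\varepsilon^2\gamma}$.*

### 4.3 Stability and Sparsity

The *star with weights $(s_i)$* is the design that puts $s_i$ on $(1,i)$ for $i\ge2$. On $\Phi_{uv}(\alpha,y)$, one of $|\phi_u-\phi_1|$ and $|\phi_v-\phi_1|$ is at least $y/2$. By (1), the star therefore contributes at least
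$$c\min(s_u,s_v)\,y^2\tag{7}$$
to $\Psi$. Adding a light star makes the oracle design robust to estimation error.

**Lemma 4.4 (Stability).** *Let $\|\theta\|_\infty\le R-\rho$. Then $cH\le T^*\le CH$. Moreover, there are a design $N^\circ$ with $|N^\circ|\le(1+C\varepsilon)T^*$ and vectors $\mu^*_{uv}$, all determined by $\theta$, such that for every boundary pair:*

(a) *$\mu^*_{uv}=0$ if $\Delta_{uv}<\rho$;*

(b) *$\Psi_{N^\circ,\theta}\ge1$ on $\Phi_{uv}(\alpha,y)$ whenever $y\ge(1-3\varepsilon_1)\Delta_{uv}$ and $\mu^*_{uv}$ is clean.*

Each measured pair costs an extra $b_\varepsilon$, so we can afford only $O(n)$ of them.

**Lemma 4.5 (Sparsity).** *Let the anchor vector lie in $(\varepsilon\mathbb Z)^n$. Every design $N$ can be replaced by a design $\tilde N$ on at most $Cn\varepsilon^{-3}$ pairs, with $|\tilde N|\le(1+C\varepsilon)|N|$ and $\Psi_{\tilde N,\alpha}(\phi)\ge\Psi_{N,\alpha}(\phi)$ whenever $\|\phi\|_\infty\le2R$.*

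## 5 Algorithm

The algorithm finds a candidate by a race whose cost does not depend on $\delta$. It then spends one nearly optimal batch of comparisons on the tests (6), and checks the few failed pairs directly. It takes a *hint* $B\ge1$ for the size of $H$, with default $B=n$.

### 5.1 Error Spending

The race and the final check both proceed in rounds $\ell=0,1,\dots$, with shrinking active sets $I_\ell$. Each keeps its own clock, with $x_\ell=2^\ell|I_\ell|$, $t_\ell=x_0+\dots+x_\ell$ and $t_{-1}=0$. Round $\ell$ receives the share
$$\pi_\ell=\frac1{\log(e+t_{\ell-1}/B)}-\frac1{\log(e+t_\ell/B)}\tag{8}$$
of the allowed error. This share is known when the round starts, and $\sum_\ell\pi_\ell\le1$.

### 5.2 Finding a Candidate

The routine $\mathrm{Select}(I,k',N)$ proposes $k'$ items of $I$. Suppose that at step $t=0,1,\dots$ it has $s$ undecided items and $k_t$ vacancies. If $k_t\in\{0,s\}$, it fills the vacancies and stops. Otherwise it reads each undecided item with size $N(t+1)^5$. It then discards the lowest $\lceil s/4\rceil$ items if $k_t\le s/2$, and admits the highest $\lceil s/4\rceil$ if $k_t>s/2$. The sizes of all its readings sum to at most $CN|I|$.

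The routine $\mathrm{Race}(\delta')$ starts from $I_0=[n]$. Round $\ell$, with $k'$ places still to fill, runs as follows.

1. Compute $P=\mathrm{Select}(I_\ell,k',2^\ell)$. Define $g>0$ by $\cosh(g/4)^{-2^\ell}=\delta'\pi_\ell/4$.
2. Hold four independent trials, each reading every active item with size $2^\ell$.
3. Accept $u\in P$ if, in all four trials, its reading exceeds every reading in $I_\ell\setminus P$ by more than $g$. Reject $v\in I_\ell\setminus P$ if, in all four trials, its reading is more than $g$ below every reading in $P$.
4. Remove each accepted or rejected item $i$, and record $w_i=2^\ell$.

All of $P$ is accepted exactly when all of $I_\ell\setminus P$ is rejected. The race then returns the accepted set $\hat S$ and the weights $w_i$.

### 5.3 Choosing the Design

Set $K=\lceil C\varepsilon^{-2}\rceil$ and $K'=\lceil C\varepsilon^{-2}\log(2m/\varepsilon)\rceil$, with $C$ sufficiently large. Take a reading $G_i$ of size $Kw_i$ of each item. For $u\in\hat S$ and $v\notin\hat S$, put
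$$w_{uv}=\min(w_u,w_v),\qquad y_{uv}=\max\big\{(1-2\varepsilon_1)(G_u-G_v),\ w_{uv}^{-1/2}\big\}.$$

Given anchors $\alpha$, find a design of least total weight such that $\Psi_{N,\alpha}\ge\log(4/\delta)$ on every $\Phi_{uv}(\alpha,y_{uv})$. Sparsify it to $\tilde N$ by Lemma 4.5, and add the star with weights $Kw_i$. Call the result $N(\alpha)$, and let $\mu_{uv}$ be its multipliers in (5).

We cannot afford to make all $n$ anchors accurate, and the optimizer may favor exactly those that are wrong. We therefore resample the items on which it relies. Let $\nu(\alpha)$ be the equal mixture of two distributions on items:

- the normalized degrees of $\tilde N$;
- the average of $|\mu_{uv}|/\|\mu_{uv}\|_1$ over the $k(n-k)$ pairs.

A zero or undefined vector is replaced here by the uniform distribution.

A *batch* for item $i$ averages $K'$ independent differences between a size-one reading of $i$ and a size-one reading of a uniformly random item. Its mean is $\theta_i$. The anchor $\alpha_i$ is the point of $\varepsilon\mathbb Z\cap[-R+\rho,R-\rho]$ nearest to the average of the batches for $i$.

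Start with one batch per item, and draw $J$ uniformly from $\{0,\dots,n-1\}$. Then, $J$ times, draw an item from the current $\nu(\alpha)$ and give it another batch.

### 5.4 Stopping Rule

Take fresh measurements according to the final $N(\alpha)$. Let $Q$ contain the pairs that fail (6) or have $\Phi_{uv}(\alpha,y_{uv})=\emptyset$.

Check these pairs in rounds, starting from $I_0=Q$. In round $\ell$, take a reading $X$ of $\theta_u-\theta_v$ of size $2^\ell$ for each active pair. Remove the pair if $X>0$ and $\cosh(X/2)^{-2^\ell}\le\delta\pi_\ell/4$. Output $\hat S$ once no pair remains. A wrong candidate may never be confirmed, so slow backup races run alongside.

> **Algorithm 1: Race and Certify.** Run the following threads on independent data, and return the first answer.
>
> *Thread 0* makes one comparison per tick. It runs $\mathrm{Race}(\varepsilon^2)$ and then the procedures of Sections 5.3 and 5.4.
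>
> *Thread $j\ge1$* makes one comparison every $\lceil1/\varepsilon\rceil2^j$ ticks. It runs $\mathrm{Race}(2^{-j-1}\delta)$ and outputs the accepted set.

## 6 Theoretical Guarantees of Algorithm 1

Put
$$V=W+B+H\log\log(e+H/B).$$
We start with the race. Part (c) below takes the place of a union bound over the boundary pairs.

**Proposition 6.1.** *Let $\mathcal C$ be the event that $\mathrm{Race}(\delta')$ ends without misclassifying an item. On every instance:*

(a) *$\mathbb P(\mathcal C)\ge1-\delta'$.*

(b) *The number of comparisons and $\sum_iw_i$, each multiplied by $\mathbf 1_{\mathcal C}$, have expectation at most $C(V+H\log(1/\delta'))$.*

(c) *For each item $i$, with $j$ ranging over the other side of the boundary,*
$$\mathbb E\Big[\mathbf 1_{\mathcal C}\sum_{j:\,w_j\ge w_i}e^{-4w_i(\theta_i-\theta_j)^2}\Big]\le\delta'.$$

**Proposition 6.2.** *Algorithm 1 is $\delta$-correct for every hint $B$.*

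*Proof.* If the candidate of thread 0 is wrong, fix $u\in\hat S$ and $v\notin\hat S$ with $\theta_u<\theta_v$. By Lemma 4.3(a), this pair avoids $Q$ with probability at most $\delta/4$. By Lemma 4.1 and (8), it is removed from $Q$ with probability at most $\delta/4$. The other threads err with total probability at most $\delta/2$. They are independent, so by Proposition 6.1(a) almost surely one of them ends. ∎

We can now state the main result.

**Theorem 6.3 (Uniform optimality).** *There is $C_\varepsilon<\infty$, depending only on $\varepsilon$, $\rho$, $R$ and the family, with the following property. For all $n$, $k$, $\delta\le1/10$ and $B\ge1$, and every instance with $\|\theta\|_\infty\le R-\rho$, Algorithm 1 satisfies*
$$\mathbb E_\theta[\tau]\le(1+C\varepsilon)\,T^*\log(1/\delta)+C_\varepsilon V.\tag{9}$$
*In the Bradley–Terry and Gaussian models, $C_\varepsilon\le C\varepsilon^{-4}$.*

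The default hint gives the bound in the introduction, after rescaling $\varepsilon$. If $B\asymp H$, then $V\le CW$. For fixed $\varepsilon$, (9) then also matches (3) and Theorem 3.1 within a constant factor at every $\delta$.

**Corollary 6.4.** *Take $B=n$.*

(a) *One can let $\varepsilon,\rho\to0$ as functions of $\delta$ so that $\mathbb E_\theta[\tau]\le(1+o(1))T^*L+V\sqrt L$ as $\delta\to0$, uniformly over $n$, $k$ and instances with $\|\theta\|_\infty\le R-\rho$. In particular, $\mathbb E_\theta[\tau]/L\to T^*$ on every instance in the interior of $\Theta$, which is the limit obtained by Goldberger and Rudi.*

(b) *In the Bradley–Terry and Gaussian models with $\rho$ fixed, the choice $\varepsilon=cL^{-1/5}$ gives $\mathbb E_\theta[\tau]\le T^*L+CVL^{4/5}$ for all $\delta\le1/10$. On a fixed instance, the choice $\varepsilon=c(\log L/L)^{1/3}$ gives the remainder $O(L^{2/3}(\log L)^{1/3})$.*

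*Proof.* For (a), let $\rho_j=R/(j+1)$, and choose $\varepsilon_j\le1/j$ so that the term $C\varepsilon_j$ in (9) is at most $1/j$. Use the largest $j\le L$ with $C_{\varepsilon_j}\le\sqrt L$, or $j=1$ if there is none. Then $j\to\infty$, and (3) supplies the matching lower bound. Part (b) follows from (9), the inequality $T^*\le CV$, and the more detailed bound (13) in Appendix C. ∎

**Corollary 6.5 (Onset of asymptotic optimality).** *Consider any sequence of problems $(n,k,\theta,\delta)$ with $\|\theta\|_\infty\le R-\rho$.*

(a) *If $LH/W\to\infty$, there are $\delta$-correct strategies with $\mathbb E[\tau]/(T^*L)\to1$ on all relabelings.*

(b) *If $LH/W\to0$, then for any $\delta$-correct strategies this ratio tends to infinity along some relabelings.*

*Proof.* Recall that $T^*\asymp H$. For (a), use (9) with $B=\lceil H\rceil$ and $\varepsilon\to0$ slowly, together with (3). Part (b) follows from Theorem 3.1. ∎

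## 7 Illustrations

The following estimates come directly from the definitions.

**Two levels.** Let the top $k$ items lie a fixed distance above the others. Then $\mathrm{Ent}=0$, $H\asymp n$, and $V\asymp W\asymp n\log(2m)$ with the default hint. The constant $T^*$ is approached as soon as $L\gg\log(2m)$. For fixed $k$ this condition does not involve $n$.

**Equally spaced utilities.** With spacing $\Delta$, the $l$th item from the boundary has $\Delta_i=l\Delta$ and $M_i\le C\log(el)/(l\Delta)^2$. The entropy is bounded, so $W\asymp H\asymp\Delta^{-2}$. With the default hint, $L\gg\log\log(e^e+1/\Delta)$ suffices for all $n$ and $k$.

## 8 Conclusions

The optimal constant for top-$k$ identification can be attained uniformly over instances, with a test threshold that does not grow with the number of items.

Two limitations remain. First, the constants in the additive term are large, and we have not studied running time or practical performance. Second, without a hint we pay $H\log\log(e+H/n)$. A term of this kind is necessary for two items (Farrell, 1964). We do not determine whether it can always be reduced to the two-item term while keeping the exact constant.

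## A Proofs for Section 4

### A.1 Proof of Lemma 4.1, and of Lemma 4.2 in the Two Standard Models

Write $\eta=\theta_e$. In the Gaussian model, the mean of $\lceil N\rceil$ outcomes satisfies Lemma 4.2.

**Bradley–Terry measurements.** Let $p=A'(\alpha)$, $s_1=\lceil Np\rceil+1$ and $s_0=\lceil N(1-p)\rceil+1$. Attach to the comparisons the arrival times of a simulated unit Poisson process. Stop once there are at least $s_1$ wins and $s_0$ losses.

Wins and losses form independent Poisson processes with rates $A'(\eta)$ and $1-A'(\eta)$. The log ratio of the time of the $s_0$th loss to that of the $s_1$th win is therefore $\eta+\log Z_0-\log Z_1$. Here $Z_0$ and $Z_1$ are independent Gamma variables with shapes $s_0$ and $s_1$. Subtract the known mean of $\log Z_0-\log Z_1$ to obtain $X=\eta+\xi$.

Let $\Lambda(f)=\log\mathbb Ee^{f\xi}$. Since $(\log\Gamma)''(x)\le1/(x-1)$ for $x>1$, we have, for $-N(1-p)<f<Np$,
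$$\Lambda''(f)\le\frac1{N(1-p)+f}+\frac1{Np-f}.$$
The right side is the second derivative of $N\,\mathrm{kl}(p-f/N,p)$, where $\mathrm{kl}$ is the Bernoulli divergence. Integrating twice from $0$ gives
$$\Lambda(f)\le Nd(\alpha-z,\alpha)=fz-Nd(\alpha,\alpha-z),$$
which is (4) for every real $z$.

The number of comparisons is the maximum of two negative binomial variables. Its mean is at most the larger mean plus both standard deviations, hence at most $Ne^{|\alpha-\eta|}+C\sqrt{N+1}$. Finally, $\sqrt{N+1}\le\varepsilon(N+1)+1/\varepsilon$.

**Bradley–Terry readings.** Take $\alpha=0$. The first and third bounds of Lemma 4.1 follow from (4), since $d(0,z)=\log\cosh(z/2)$. The density is $g_N(x)\propto\cosh(x/2)^{-2s_1}$, so $-(\log g_N)''\le s_1/2\le N$. Thus $g_N(x)^2\le e^{Ny^2}g_N(x-y)g_N(x+y)$, which gives the second bound. We also note that $\sqrt N\xi$ converges in law to $\mathcal N(0,4)$.

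**Readings in any family.** We use a theorem of Nacu and Peres (2005). If $F$ is real analytic on a closed subinterval of $(0,1)$ and takes values in $(0,1)$, then an $F(p)$-coin can be simulated exactly from $p$-coins. The number of tosses has exponential tails, uniformly on the interval.

Choose $t$ such that $p(\eta)=\mathbb P_\eta(T>t)$ lies in $(0,1)$. This function is analytic, and $p'=\mathrm{Cov}(\mathbf 1\{T>t\},T)>0$. So $1/(1+e^{-\eta})$ is an analytic function of $p$ for $|\eta|\le2R$. We can therefore simulate a Bradley–Terry comparison at expected cost $C$, and use the readings above. ∎

### A.2 Proof of Lemma 4.2 in General

Let $h(x)=\sup_z\{xz-d(\alpha,\alpha-z)\}$, so that the right side of (4) is $Nh(f/N)$. We have $h(0)=h'(0)=0$ and $h''(0)=1/A''(\alpha)$, and $c\le h''\le C$ on the relevant range.

It suffices to treat one large integer size $b$, depending on $\varepsilon$. The average of $\lceil N/b\rceil$ independent such blocks then satisfies (4), because $Nh(f/N)$ is nonincreasing in $N$. In this proof, $O(\cdot)$ refers to $b\to\infty$ with $\varepsilon$ fixed, uniformly in $\eta$ and $\alpha$.

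**A preliminary estimator.** Let $C_0$ and $C_1$ be large integer constants. Make $b'=\lceil(1+C_0\varepsilon)b\rceil$ comparisons, let $\bar T$ be their mean statistic, and solve $A'(\hat\eta)=\bar T$. Let $\chi$ be a smooth bump with values in $[0,1]$, equal to $1$ within $5\varepsilon$ of $\alpha$ and to $0$ beyond $6\varepsilon$. With probability $\chi(\hat\eta)$, set $\tilde X=\hat\eta$. Otherwise, or if there is no solution, let $\tilde X$ be a fresh reading of size $C_1b$.

The bias of $\tilde X$ is
$$\beta(\eta)=\mathbb E_\eta[\chi(\hat\eta)\hat\eta]-\eta\,\mathbb E_\eta[\chi(\hat\eta)].$$
We claim that $\beta$ and its first four derivatives are $O(1/b)$ on compact sets. It is enough to prove this for $\mathbb E_\eta F(\bar T)-F(A'(\eta))$, where $F$ is smooth and compactly supported.

At a point $\eta_0$, split $F$ into its Taylor polynomial of degree five at $A'(\eta_0)$ and a remainder. The claim holds for the polynomial, because the $j$th cumulant of $\bar T$ is $A^{(j)}(\eta)/(b')^{j-1}$. The remainder evaluated at $A'(\eta)$ vanishes to order six at $\eta_0$. Evaluated at $\bar T$, it has $L^2$ norm $O(b^{-3})$. The $j$th derivative of the likelihood ratio at $\eta_0$ has $L^2$ norm $O(b^{j/2})$. Cauchy–Schwarz now proves the claim for $j\le4$.

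**Removing the bias.** Multiplying $\beta$ by a fixed smooth cutoff gives $\beta(\eta)=\int\hat\beta(\omega)e^{i\omega\eta}d\omega$ on $[-2R,2R]$, with $|\hat\beta(\omega)|=O(b^{-1}(1+|\omega|)^{-4})$.

Draw $\omega$ from the density $q\propto(1+|\omega|)^{-4}$, and take a reading $G$ of size $\lceil C(1+\omega^2)\rceil$. The known number $\varphi=\mathbb E[\cos(\omega(G-\eta))\mid\omega]$ is then at least $1/2$. Put
$$U=\frac{\mathrm{Re}\,[\hat\beta(\omega)e^{i\omega G}]}{q(\omega)\,\varphi},\qquad X=\tilde X-U.$$
Then $X$ is unbiased and $|U|=O(1/b)$. Computing $U$ takes $O(1)$ comparisons in expectation. If $|\eta-\alpha|\le4\varepsilon$, the reading of size $C_1b$ is needed with probability tending to zero. This proves the cost bounds.

**Large $f$.** Let $\tilde b=(1+\varepsilon)b$. For $|x-\alpha|\le6\varepsilon$, the definition of $h$, the bounds on $h''$, and (1) give
$$f(x-\eta)\le\tilde b\,h(f/\tilde b)+\tilde b\,d\big(\alpha,\alpha-(x-\eta)\big)\le(1-c\varepsilon)\,b\,h(f/b)+(1-\varepsilon)\,b'd(x,\eta).$$
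Chernoff's bound gives $\mathbb P_\eta(b'd(\hat\eta,\eta)\ge t)\le2e^{-t}$. So the exponential of the last term, at $x=\hat\eta$, has mean at most $2/\varepsilon$. The noise of the reading has log moment generating function at most $bh(f/b)/2$ when $C_1$ is large. Also $|fU|=O(1)$. Hence
$$\log\mathbb Ee^{f(X-\eta)}\le(1-c\varepsilon)\,b\,h(f/b)+O(1).\tag{10}$$
This proves (4) for $|f|\ge t_0\sqrt b$, where $t_0$ does not depend on $b$.

**Small $f$.** Suppose that (4) fails in the remaining range for a sequence $b\to\infty$. Pass to a subsequence along which $\eta$ and $\alpha$ converge. By the central limit theorem and the continuity of $\chi$, the variable $\sqrt b(X-\eta)$ converges in law to a mixture of centered normals. For large $C_0$ and $C_1$, each component of positive weight has variance at most $(1-\varepsilon)/A''(\alpha)$.

Let $\Lambda_b$ be the log moment generating function of $\sqrt b(X-\eta)$. By (10), each exponential moment stays bounded, so $\Lambda_b''$ converges uniformly on $[-t_0,t_0]$. Since $\Lambda_b(0)=\Lambda_b'(0)=0$, the ratio $\Lambda_b(t)/t^2$ also converges uniformly, to a limit at most $(1-\varepsilon)/(2A''(\alpha))$. But $bh(t/\sqrt b)/t^2\to1/(2A''(\alpha))$ uniformly, a contradiction. ∎

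### A.3 Proof of Lemma 4.3

Let $s=\sum_ef_e\phi_e$. Convexity and (5) give
$$\gamma\le s=\lambda y+\langle\mu,\alpha\rangle-R\|\mu\|_1\le\lambda y-\rho\|\mu\|_1.\tag{11}$$
By (5), the statistic in (6) equals $\lambda(\theta_u-\theta_v)+\langle\mu,\theta\rangle+\zeta$, where $\zeta=\sum_ef_e\xi_e$.

(a) Since $\langle\mu,\theta\rangle\le R\|\mu\|_1$, passing requires $\zeta\ge s$. By (4), $\mathbb Ee^\zeta\le e^{s-\gamma}$. Apply Markov's inequality.

(b) Cleanliness and (11) give $|\langle\mu,\theta-\alpha\rangle|\le(2+2R)\varepsilon\lambda y/\rho$. Failure therefore requires $\zeta<-\varepsilon\lambda y\le-\varepsilon s$. Now $f_e$ has the sign of $\phi_e$, and $|f_e|\le\bar\sigma^2N_e|\phi_e|$. For $0\le t\le c$, (4) thus yields
$$\log\mathbb Ee^{-t\zeta}\le Ct^2\sum_{e:N_e>0}f_e^2/N_e\le Ct^2s.$$
Apply Markov's inequality with $t$ a small multiple of $\varepsilon$, and use $s\ge\gamma$. ∎

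### A.4 Proof of Lemma 4.4

Let $N^*$ attain (2), and put $s_i=\deg_i+T^*/n$, so that $\sum_is_i=3T^*$. Fix a boundary pair with gap $\Delta$, and let $c_0=\rho/(4R)$.

For either endpoint $i$, there is $\phi'\in\Phi_{uv}(\theta,(1+c_0)\Delta)$ with $\Psi_{N^*,\theta}(\phi')\le C\Delta^2s_i$. If $n\ge8R/\rho$, move $\theta_i$ a distance $c_0\Delta$ past the other endpoint and recenter. The overshoot and the recentering are each at most $\rho/2$, and only differences involving $i$ change. If $n<8R/\rho$, exchange $\theta_u$ and $\theta_v$, and use $T^*\le Cs_i$.

Pairing each $i$ with its nearest opposite item gives $1\le C\Delta_i^2s_i$, so $H\le CT^*$. Conversely, (7) shows that the star with weights $C\Delta_i^{-2}$ is feasible in (2). So $T^*\le CH$.

Let $\lambda^*$ and $\mu^*=\mu^*_{uv}$ be the multipliers in (5) for $(N^*,\theta,\Delta)$. Part (a) holds by our convention. The tangent inequality at the minimizer, together with (5), gives
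$$\Psi_{N^*,\theta}\ge1+\lambda^*(y-\Delta)+\langle\mu^*,\alpha-\theta\rangle\quad\text{on }\Phi_{uv}(\alpha,y).\tag{12}$$
Evaluating this at $\phi'$ with $\alpha=\theta$ shows that $\lambda^*\Delta\le C\Delta^2\min(s_u,s_v)$. By (11), $\|\mu^*\|_1\le\lambda^*\Delta/\rho$.

Under the conditions of (b), the right side of (12) is therefore at least $1-C\varepsilon\Delta^2\min(s_u,s_v)$. Define $N^\circ$ by adding to $N^*$ the star with weights $C'\varepsilon s_i$. For a large constant $C'$, (7) covers the deficit. ∎

### A.5 Proof of Lemma 4.5

Batson et al. (2012) prove that a weighted graph on $n'$ vertices has a reweighted subgraph with $O(n'\varepsilon^{-2})$ edges whose Laplacian satisfies $\mathcal L\preceq\tilde{\mathcal L}\preceq(1+\varepsilon)\mathcal L$.

The differences $\alpha_e$ take at most $C/\varepsilon$ values. For each value $\bar\alpha$, apply the theorem to the bipartite graph that joins a left copy of $a$ to a right copy of $b$, with weight $N_{ab}$, whenever $\alpha_{ab}=\bar\alpha$. Each degree is multiplied by a factor in $[1,1+\varepsilon]$. If $\mathcal D$ is the degree matrix, the change in the adjacency matrix lies between $-2\varepsilon\mathcal D$ and $\varepsilon\mathcal D$. So, for complex vectors $x$ on the left and $z$ on the right,
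$$\Big|\sum(\tilde N_{ab}-N_{ab})x_az_b\Big|\le\varepsilon\big(\|x\|_{\mathcal D}^2+\|z\|_{\mathcal D}^2\big).$$

Shift $\phi$ so that $\phi_1=0$, and put $F(z)=d(\bar\alpha,\bar\alpha-z)\ge0$. Then
$$F(\phi_a-\phi_b)=F(\phi_a)+F(-\phi_b)-\phi_a\phi_b\int_0^1\!\!\int_0^1F''(s\phi_a-t\phi_b)\,ds\,dt.$$
The weighted sums of the first two terms do not decrease, because the degrees do not.

On the bounded range involved, the smooth function $F''$ is the Fourier transform of a measure of total variation at most $C$. The last term is thus a mixture, of total variation at most $C$, of products $x_az_b$ with $|x_a|=|\phi_a|$ and $|z_b|=|\phi_b|$. Summing over $\bar\alpha$, we find that $\Psi$ falls by at most $C\varepsilon\sum_i\deg_i\phi_i^2$. By (1), adding the star with weights $C'\varepsilon\deg_i$ restores this loss. ∎

## B Proof of Proposition 6.1

**Outline.** Lemma B.1 bounds the cost of any procedure that uses (8). Lemma B.2 shows that Select makes good proposals. We then combine them.

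**Lemma B.1.** *Give each object $i\in I_0$ a number $b_i\ge0$ and an integer $r_i\ge-C$. Let $p'$ be a probability distribution on $\mathbb Z$, and put $G=\sum_i4^{r_i}$. Suppose that an active object leaves in round $\ell$ with conditional probability at least $3/4$ whenever*
$$2^\ell\ge b_i+C_2\,4^{r_i}\log(1/\pi_\ell),$$
*for a constant $C_2$. Then*
$$\mathbb E\sum_\ell x_\ell\le C\Big[B+\sum_i\big(b_i+4^{r_i}\log(e/p'_{r_i})\big)+G\log\log(e+G/B)\Big].$$

*Proof.* Truncate at a finite round, and let $t=\sum_\ell x_\ell$. Call an active object *slow* if the displayed condition fails. Let $y_\ell$ be $2^\ell$ times the number of slow objects. Then $\mathbb Ex_{\ell+1}\le\mathbb Ex_\ell/2+2\mathbb Ey_\ell$, so
$$\mathbb Et\le2|I_0|+4\,\mathbb E\sum_\ell y_\ell.$$

Put $\Lambda=\log(e+t/B)$. By (8), $\pi_\ell\ge x_\ell/((eB+t)\Lambda^2)$. Define
$$a_i=2b_i+2C_24^{r_i}\big[\log(8/p'_{r_i})+2\log\Lambda\big].$$
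The rounds with $2^\ell<a_i$ contribute at most $2a_i$ to $\sum y_\ell$ through object $i$.

If $i$ is slow while $2^\ell\ge a_i$, rearranging gives
$$x_\ell\le\tfrac18(eB+t)\,p'_{r_i}e^{-z},\qquad z=\frac{2^{\ell-1}}{C_24^{r_i}}\ge1.$$
For each scale, the values $e^{-z}$ sum over $\ell$ to less than $1$. Such rounds therefore have total $x_\ell$ at most $(eB+t)/8$. Since $y_\ell\le x_\ell$, we obtain $\mathbb Et\le C(B+\mathbb E\sum_ia_i)$.

Finally, $\log\Lambda\le\log\log(e+G/B)+\sqrt{t/G}$ and $C\sqrt{tG}\le t/2+C^2G/2$. Absorb $\mathbb Et/2$ and remove the truncation. ∎

**Lemma B.2.** *Let $k'=|I\cap S^*|\ge1$, $v\in I\setminus S^*$ and $N\ge CM_v$. Call $\theta_i-\theta_v$ the height of $i$. With probability at least $7/8$, there is a bijection from $I\cap S^*$ to $\mathrm{Select}(I,k',N)$ that keeps at least half of every height. The mirror statement holds for $v\in I\cap S^*$.*

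*Proof.* Let $\beta_t=1/(4(t+1)^2)$, so that $\prod_t(1-\beta_t)\ge1/2$. We maintain a set, initially $I\cap S^*$, made up of the admitted items and a set $U$ of $k_t$ undecided items. In step $t$ we replace some members, keeping at least a fraction $1-\beta_t$ of each height.

Write $h_i$ for heights. By induction, the $j$th smallest height in $U$ is at least $\frac12\sqrt{\log(ej)/M_v}$. Lemma 4.1 then gives
$$\Sigma_t:=\sum_{u\in U}\mathbb P(|\xi_u|>\beta_th_u/2)\le2\sum_{j\ge1}(ej)^{-c(t+1)N/M_v}\le2^{-t}/80.$$
Assume that none of these deviations occurs, and let $b=\lceil s/4\rceil$.

*Discarding, with $k_t\le s/2$.* Call an item precise if $|\xi_i|\le\beta_t\min_Uh/2$. By Markov's inequality, except with probability $4\Sigma_t$, at most $\lfloor s/4\rfloor$ items are imprecise. Then at least $s-b-\lfloor s/4\rfloor\ge k_t$ precise items survive. Each has height at least $(1-\beta_t)h_u$ for every discarded $u\in U$. Enough of them lie outside $U$ to replace its discarded members.

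*Admitting, with $k_t\ge s/2$.* Let $h^*$ be the $b$th largest height in $U$. At least $k_t-b+1\ge b\ge s/4$ members of $U$ have height at most $h^*$. So, except with probability $4\Sigma_t$, all $s$ items have $|\xi_i|\le\beta_th^*/2$. Every item admitted in this step then has height at least $(1-\beta_t)h^*$. If $D$ of them lie outside $U$, at least $b-(b-D)=D$ members of $U$ with height at most $h^*$ were not admitted. Replace those by the newcomers.

The total failure probability is at most $5\sum_t\Sigma_t\le1/8$. Both cases allow $k_t=s/2$, so the argument is symmetric under reflection. ∎

*Proof of Proposition 6.1.* Consider a round with no earlier mistake. Put $N=2^\ell$ and $q=\delta'\pi_\ell/4$, and condition on the proposal $P$.

Suppose that $v\notin P$ has utility at least that of $D\ge1$ members of $P$. By exchangeability of the noise and Lemma 4.1, $v$ meets the rejection condition in one trial with probability at most $\min\{1/(D+1),2q\}$. The square of this probability is at most $2q/(D+1)$.

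**Mistakes.** If $D$ active members of $S^*$ lie outside $P$, then $P$ contains $D$ items outside $S^*$. A wrong rejection thus has probability at most $2q$, and likewise a wrong acceptance. Summing $4q=\delta'\pi_\ell$ over the rounds bounds the probability of any mistake by $\delta'$.

**Part (c).** Take an active $i\notin S^*$; the other case is symmetric. On $\mathcal C$ it can leave only by rejection, so assume that $i\notin P$. Let $a$ be its probability of meeting the rejection condition in one trial.

Let $D(y)$ count the active $j\in S^*$ with $\theta_j\le\theta_i+y$. The set $P$ contains at least $D(y)$ items with utility at most $\theta_i+y$. Shift the reading of $i$ upward by $y$, and apply Cauchy–Schwarz with Lemma 4.1. This gives $a^4D(y)\le2qe^{2Ny^2}$. Summing over the active $j\in S^*$,
$$a^4\sum_je^{-4N(\theta_j-\theta_i)^2}=\int_0^\infty a^4D(y)\,8Ny\,e^{-4Ny^2}dy\le4q.$$
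Summing over the rounds proves (c).

**Cost.** Take an active $v\notin S^*$ with $N\ge CM_v+C\Delta_v^{-2}\log(1/q)$, so that $g<\Delta_v/4$. On the event of Lemma B.2 we have $v\notin P$, and all heights in $P$ are at least $\Delta_v/2$.

The union bound used for $\Sigma_t$ shows that, with conditional probability at least $7/8$, all four trials satisfy $|\xi_v|\le\Delta_v/8$ and $|\xi_u|\le h_u/4$ for every $u\in P$. Then $v$ is rejected. The same argument applies to items of $S^*$.

Declare the active set empty after the first mistake. Apply Lemma B.1 with $p'=p$ and $b_i=CM_i+C\Delta_i^{-2}\log(4/\delta')$. It gives $\mathbb E\sum_\ell x_\ell\le C(V+H\log(1/\delta'))$. A round makes at most $Cx_\ell$ comparisons in conditional expectation, and $\sum_iw_i\le\sum_\ell x_\ell$ on $\mathcal C$. This proves (b). It also shows that the race almost surely ends or makes a mistake, which proves (a). ∎

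## C Proof of Theorem 6.3

**Outline.** We control the thresholds and the anchors, then the cost of the design and of the failed pairs, and finally the backup threads. In Steps 1–4, every expectation includes the indicator of the event $\mathcal C$ for the race of thread 0. The *owner* of a boundary pair is an endpoint with the smaller weight $w_i$. Put $L'=\log(4/\delta)$.

**Step 1: Thresholds.** Call a boundary pair *accurate* if the errors of $G_u$ and $G_v$ are both at most $\varepsilon_1\Delta_{uv}/2$. An accurate pair has $y_{uv}\ge(1-3\varepsilon_1)\Delta_{uv}$. If also $w_{uv}\Delta_{uv}^2\ge4$, call it *regular*. A regular pair has $y_{uv}\le(1-\varepsilon_1)\Delta_{uv}$.

Given the race, the choice of $K$ makes a pair inaccurate with probability at most $4e^{-5w_{uv}\Delta_{uv}^2}$. It is therefore irregular with probability at most $Ce^{-4w_{uv}\Delta_{uv}^2}$.

Let $Z$ be the sum of $w_{uv}$ over the inaccurate pairs. Use $we^{-w\Delta^2}\le\Delta^{-2}$, group the pairs by owner, and apply Proposition 6.1(c). This gives $\mathbb EZ\le4\varepsilon^2H$.

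**Step 2: Anchors.** Condition on the race and the $G_i$, and generate an infinite sequence of batches for each item in advance. Put $\kappa=\varepsilon^3/m$. By Bernstein's inequality, the expected number of $j$ for which an item is off after $j$ batches is at most
$$\sum_{j\ge1}2e^{-cjK'\varepsilon^2}\le\kappa.$$
In particular, a fixed item is off at the end with probability at most $\kappa$.

Imagine performing $n$ resampling steps. Each step that draws an off item uses up a different combination of item and batch count. The expected number of such steps is therefore at most $n\kappa$. Since $J$ is uniform, the final anchors satisfy
$$\mathbb E\,\nu(\text{off items})\le\kappa.$$

There are at most $mn$ boundary pairs. By Markov's inequality, each of the following therefore holds for at most $C\varepsilon^2n$ pairs in expectation:

- the pair has an off endpoint;
- $\mu^*_{uv}$ is not clean;
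- $\mu_{uv}$ is not clean.

**Step 3: The design.** Start from the weights $L'e^{C|\alpha_e-\theta_e|}N^\circ_e$. Add $CL'w_{uv}$ on each inaccurate pair. Add $CL'$ on each accurate pair whose $\mu^*_{uv}$ is not clean, noting that such a pair has $y_{uv}\ge\rho/2$.

By (1) and Lemma 4.4, this design is feasible for the program of Section 5.3. Steps 1 and 2, together with Lemma 4.5, give
$$\mathbb E|\tilde N|\le(1+C\varepsilon)T^*L'.$$

Whatever the anchors are, the star with weights $CL'\Delta_i^{-2}$ serves all accurate pairs. Hence $|\tilde N|\le CL'(H+Z)$, a bound that is fixed by the conditioning in Step 2. The weight of $\tilde N$ on pairs with an off endpoint is at most $4|\tilde N|\,\nu(\text{off items})$. Its expectation is thus at most $C\kappa HL'$.

By Lemma 4.2, the expected cost of the measurements is at most
$$(1+C\varepsilon)T^*L'+CK\,\mathbb E\sum_iw_i+Cb_\varepsilon\min(n^2,n\varepsilon^{-3}).$$
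The readings $G_i$ and the batches add at most $CK\,\mathbb E\sum_iw_i+CnK'$.

**Step 4: Failed pairs.** Let $Q_2$ consist of the regular pairs in $Q$ whose polytope is empty or whose $\mu_{uv}$ is not clean. Let $Q_1=Q\setminus Q_2$.

For a regular pair, consider the vector with entries $y_{uv}/2$ at $u$, $-y_{uv}/2$ at $v$, and $0$ elsewhere. It lies in the polytope if $y_{uv}<\rho$ or if neither endpoint is off. So every pair in $Q_2$ has $\Delta_{uv}\ge y_{uv}\ge\rho$, and $\mathbb E|Q_2|\le C\varepsilon^2n$.

Now take a regular pair with a nonempty polytope and clean $\mu_{uv}$. The added star gives $\gamma\ge cKw_{uv}\Delta_{uv}^2$. By Lemma 4.3(b) and the choice of $K$, the pair fails with probability at most $e^{-4w_{uv}\Delta_{uv}^2}$. By Step 1 and Proposition 6.1(c), each item therefore owns at most $C\varepsilon^2$ pairs of $Q_1$ in expectation.

Give each pair of $Q_1$ the scale of its owner, and each pair of $Q_2$ the scale $0$. Let $G$ be the sum of $4^r$ over $Q$. Then $\mathbb EG\le C\varepsilon^2H$, so the event $\mathcal E=\mathcal C\cap\{G\le H\}$ has probability at least $1-C\varepsilon^2$.

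A pair of scale $r$ is removed with probability at least $3/4$ once $2^\ell\ge C4^r(L'+\log(1/\pi_\ell))$. Apply Lemma B.1 conditionally, with $b=C4^rL'$ and $p'_r=\frac12(p_r+\mathbf 1\{r=0\})$. The expected cost of the final check on $\mathcal E$ is then at most $C(V+\varepsilon^2HL')$.

**Step 5: Backup threads.** Let $\tau'$ be the tick at which the lowest-numbered backup that makes no mistake would end. Each backup errs with probability at most $1/40$. By Proposition 6.1,
$$\mathbb E\tau'\le\frac C\varepsilon\sum_{j\ge1}2^j\,40^{1-j}\big(V+H(L+j)\big)\le\frac C\varepsilon(V+HL).$$
Since $\tau'$ is independent of $\mathcal E$, the complement of $\mathcal E$ contributes at most $C\varepsilon(V+HL)$ ticks in expectation.

The total number of comparisons is at most $1+\varepsilon$ times the number of ticks. Collect the terms, using Proposition 6.1(b), $H\asymp T^*$ and $n\log(2m)\le CW$. We obtain
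$$\mathbb E_\theta[\tau]\le(1+C\varepsilon)T^*L+C\varepsilon^{-2}\big(V+H\log(1/\varepsilon)\big)+Cb_\varepsilon\min(n^2,n\varepsilon^{-3}).\tag{13}$$
As $n\le CV$, this proves (9). When $b_\varepsilon=C/\varepsilon$, it gives $C_\varepsilon\le C\varepsilon^{-4}$. ∎

## D Proof of Theorem 3.1

**Outline.** Step 1 is the analogue for comparisons of the per-arm bound of Chen et al. (2017a), with a different proof. Step 2 follows the common-reference argument of Aronow et al. (2026).

Allow both orientations of each pair, and let the strategy begin by relabeling the items uniformly at random. It is then equivariant under permutations, and its cost on $\theta$ is the average in the theorem. Let $N_i$ count the comparisons involving $i$, so that $\sum_iN_i=2\tau$.

**Step 1: Crowding.** Fix $i$, and let $j$ attain the maximum in $M_i$. Put $y=\Delta_i^{(j)}$ and $N=\lfloor M_i/(100\bar\sigma^2)\rfloor$. For each of the $j$ nearest opposite items $v$, let $\mathbb Q_v$ be the law of the run when $v$ has utility $\theta_i$ in its first $N$ comparisons. Let $\mathcal G$ be the event that the strategy returns $S^*$ with $N_i\le N$.

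Interrupt the run when it requests an $(N+1)$st comparison of $i$ or an $(N+1)$st comparison of $v$. Under $\mathbb Q_v$, the law of the interrupted run is invariant under exchanging $i$ and $v$. On $\mathcal G$, either $v$ alone causes the interruption, or the run ends uninterrupted with $i$ and $v$ on their true sides. This event is disjoint from its mirror image, so $\mathbb Q_v(\mathcal G)\le1/2$.

Let $Z_v$ be the likelihood ratio of $\mathbb Q_v$ to $\mathbb P_\theta$ at a finite horizon. A comparison that enters $Z_v$ and $Z_{v'}$ with parameter shifts $x$ and $x'$ multiplies the conditional mean of $Z_vZ_{v'}$ by
$$\exp\{A(\eta+x+x')-A(\eta+x)-A(\eta+x')+A(\eta)\}.$$
For $v=v'$ this factor is at most $e^{\bar\sigma^2y^2}$, and it occurs at most $N$ times. For $v\ne v'$, the comparison is between $v$ and $v'$. Both utilities move in the same direction, so $x$ and $x'$ have opposite signs, and the factor is at most $1$ by convexity. Hence
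$$\mathrm{Var}\Big(\frac1j\sum_vZ_v\Big)\le\frac{(ej)^{1/100}-1}j\le\frac e{100}.$$

The average of the $\mathbb Q_v$ is thus within $0.1$ of $\mathbb P_\theta$ in total variation, at every horizon. So $\mathbb P_\theta(\mathcal G)\le0.6$, and
$$\mathbb P_\theta\big(N_i\ge M_i/(100\bar\sigma^2)\big)\ge0.4-\delta\ge0.3.$$
In particular, $\mathbb E\tau\ge c\sum_iM_i$.

**Step 2: Entropy.** For each occupied scale, put $a_r=\min_{i:r_i=r}\Delta_i^2\,\mathbb EN_i$. By Step 1, $a_r\ge c$.

Fix $a\ge1$, and let $\mathcal J$ contain one minimizing item from each scale with $a_r\le a$. Suppose that $\mathcal J$ is nonempty, and let $w\in\mathcal J$ have the largest gap. For $v\in\mathcal J\setminus\{w\}$, define the window $\mathcal I_v=[\Delta_v^{-2}/(100\bar\sigma^2),\,10a\Delta_v^{-2}]$. Step 1 and Markov's inequality give $\mathbb P_\theta(\tau<\infty,\ N_v\in\mathcal I_v)\ge0.2$.

Obtain $\theta^v$ from $\theta$ by giving $v$ the $k$th largest utility $\theta_{(k)}$ and giving $w$ the utility $\theta_v$. These changes are at most $\Delta_v$ and $2\Delta_w$, so the KL divergence between the runs is at most $5\bar\sigma^2a$. Data processing gives
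$$\mathbb P_{\theta^v}(\tau<\infty,\ N_v\in\mathcal I_v)\ge e^{-Ca}.$$
We do not need $\theta^v\in\Theta$, nor correctness under $\theta^v$.

Exchanging $v$ and $w$ turns every $\theta^v$ into the same vector $\theta'$, namely $\theta$ with $\theta_w$ replaced by $\theta_{(k)}$. By equivariance, $\mathbb P_{\theta'}(\tau<\infty,\ N_w\in\mathcal I_v)\ge e^{-Ca}$ for each such $v$. The scales are distinct, so a point lies in at most $Ca$ windows. Therefore $|\mathcal J|\le e^{C_3a}$ for a constant $C_3$.

It follows that $\sum_re^{-(C_3+1)\lceil a_r\rceil}\le\sum_{a=1}^\infty e^{-a}<1$. Gibbs' inequality then yields
$$H\cdot\mathrm{Ent}\le(C_3+1)H\sum_rp_r\lceil a_r\rceil\le C\sum_i\mathbb EN_i=2C\,\mathbb E\tau.$$
Together with Step 1, this proves $\mathbb E\tau\ge cW$. ∎
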